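# Uncoupled Dynamics and the Imitation of Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

#### Abstract

Uncoupled players with finite recall can make each single period of play look like a draw from an approximate Nash equilibrium, but in general they cannot end up playing that equilibrium period after period. We ask for how many consecutive periods play can be distributed, in the long run and in every game, exactly as independent draws from an equilibrium. Fix the action sets, a bound on payoffs, and a small $\varepsilon>0$. For stationary strategies with a sufficiently long recall $R$, the answer for Nash $\varepsilon$-equilibria is $R-1$. If strategies may depend on the date, then $R-1$ periods can be attained for every $R\ge2$, with an exact Nash equilibrium. This too is best possible when all players have the same number of actions.

*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

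*Keywords*: uncoupled, Nash equilibrium, bounded recall, independence, de Bruijn graph

## 1 Introduction

A learning rule is *uncoupled* if no player's moves make use of the payoffs of the others. Hart and Mas-Colell (2004; henceforth HM) prove two contrasting results about such rules, for players who recall only the last $R$ periods and ignore the date. If $R$ is large, the long-run distribution of play in a single period can be made that of a Nash $\varepsilon$-equilibrium (their Theorem 5). But for small $\varepsilon$, no $R$ allows the mixed actions actually used to converge to such an equilibrium in all games (their Theorem 6). Play can thus pass for equilibrium play when it is inspected one period at a time, and cannot when it is inspected as a whole.

Where does the resemblance have to end? Say that play *imitates* an equilibrium for $k$ periods if, in the long run, any $k$ consecutive periods are distributed exactly as $k$ independent draws from it. The positive result of HM concerns $k=1$. We determine the largest possible $k$.

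The difficulty is that the recent history has two jobs. It is the players' only memory, and hence the only place to keep what they have found out about one another's payoffs. But if it is to look random, then every pattern must occur with exactly the right frequency, including patterns, such as long runs, that say nothing about the game. One might therefore expect that a stretch of the recall has to be reserved for bookkeeping, and that this stretch grows with the precision and with the size of the game.

When the recall is long, a single period turns out to be enough. Given the action sets, a bound on payoffs, and $\varepsilon>0$, stationary strategies with any sufficiently large recall $R$ can imitate a Nash $\varepsilon$-equilibrium for $R-1$ periods. For small $\varepsilon$ they cannot do so for $R$ periods, whatever $R$ is.

We then let the strategies depend on the date. This removes the approximation, the bound on payoffs, and the need for $R$ to be large. In particular, the conclusions of HM's Theorem 5 can then be had for an exact equilibrium with a recall of two periods. Yet when the players have equally many actions, the limit for exact equilibria is again $R-1$.

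Section 2 gives the definitions. Section 3 treats stationary strategies, with the main construction deferred to the Appendix, and Section 4 treats nonstationary ones. Section 5 discusses the scope of the results and earlier work.

## 2 The Setting

We use the model of HM. There are $N\ge2$ players. Player $i$ has a finite action set $A^i$ of size $m_i\ge2$. Put $A:=\prod_iA^i$ and $m:=|A|$. These data are fixed, and a *game* is a list $U=(u^1,\dots,u^N)$ of payoff functions on $A$. A profile $x=(x^1,\dots,x^N)$ of mixed actions is a *Nash $\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by deviating from it. We identify $x$ with the product distribution on $A$. For a word $v=(v_1,\dots,v_k)\in A^k$ we put

$$x[v]:=x(v_1)\,x(v_2)\cdots x(v_k).$$

The game is played repeatedly, and the action profile $a(t)$ of period $t$ is publicly observed. The *state* is the word $s\in A^R$ formed by the last $R$ profiles. An *uncoupled $R$-recall strategy mapping* prescribes for player $i$, in each period $t>R$, a mixed action $f^i_t(s;u^i)$. The players randomize independently. The mapping is *stationary* if it does not depend on $t$. The first $R$ profiles, which form the *initial state*, are arbitrary.

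Let $\Phi_t[v]$ be the frequency of the word $v\in A^k$ among the strings of $k$ consecutive periods up to time $t$.

**Definition.** A strategy mapping *imitates a Nash $\varepsilon$-equilibrium for $k$ periods* in the game $U$ if, for each initial state, there is a Nash $\varepsilon$-equilibrium $x$ of $U$ such that, for every $v\in A^k$,

$$\lim_{t\to\infty}\Phi_t[v]=x[v]\quad\text{almost surely,}\tag{1}$$

$$\lim_{t\to\infty}\Pr\big[(a(t+1),\dots,a(t+k))=v\big]=x[v].\tag{2}$$

For $k=1$ these are the two conclusions of HM's Theorem 5, except that there $x$ may depend on the realized history. At the other extreme, if the mixed actions used converge almost surely to $x$, then (1) holds for every $k$.

## 3 Stationary Strategies

We begin with the negative result.

**Theorem 1.** *For every $M>0$ there is $\varepsilon_0>0$ such that, for all $0\le\varepsilon\le\varepsilon_0$ and all $R\ge1$, no uncoupled, $R$-recall, stationary strategy mapping imitates a Nash $\varepsilon$-equilibrium for $R$ periods in every game with payoffs bounded by $M$. This remains so if only (1) is required and $x$ may depend on the realized history.*

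The proof uses two games that player 1 cannot tell apart. Number the players so that $m_1\ge\dots\ge m_N$.

**Lemma.** *There are games $U,U'$ with the same payoff function for player 1, and with unique Nash equilibria $\bar x,\bar x'$, that have the following properties. In both equilibria every player $j\ne1$ mixes uniformly over $A^j$. The action $\bar x^1$ is uniform over a set $B$ of at least two actions, and $\bar x'^1$ is obtained from it by doubling the weight of one action $\alpha\in B$ and renormalizing. If all the $m_i$ are equal, then $B=A^1$.*

**Proof.** Given $U$, define $U'$ by halving the payoffs of all players $j\neq1$ whenever $a^1=\alpha$. Doubling the weight of $\alpha$ is then a bijection from the equilibria of $U$ to those of $U'$. So it suffices to construct $U$. We make the actions outside $B$ strictly dominated and ignore them.

Suppose first that $m_2=\dots=m_N=n$. Take $|B|=n$, and identify $B,A^2,\dots,A^N$ with $\mathbb Z_n$. Player $i<N$ gets 1 if $a^i=a^{i+1}$, player $N$ gets 1 if $a^N=a^1+1$, and all other payoffs are 0. In equilibrium,

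$$\operatorname{supp}x^i\subset\arg\max x^{i+1}\quad(i<N),\qquad \operatorname{supp}x^N\subset(\arg\max x^1)+1.$$

Counting elements shows that these inclusions are equalities and that each $x^i$ is uniform on its support. The common support is invariant under adding 1, so it is $\mathbb Z_n$.

Otherwise $N\ge3$ and $m_2\ge3$. Choose $|B|\in\{m_2-1,m_2\}$ so that $D:=(|B|-1)+\sum_{j\ge2}(m_j-1)$ is even. For each player, take as coordinates the deviations from uniform of all but one of his probabilities. List these coordinates $z_1,\dots,z_D$ player by player. No player owns more than $D/2$ of them, so $z_h$ and $z_{h+D/2}$ have different owners. For each $h\le D/2$, let the owner of $z_{h+D/2}$ pay $z_hz_{h+D/2}$ to the owner of $z_h$. This defines a zero-sum game in which uniform play guarantees 0. At an equilibrium everyone therefore gets 0, and uniform play is a best reply. A linear function that is maximized at an interior point has zero coefficients, and so $z=0$. $\square$

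**Proof of Theorem 1.** Scale $U$ and $U'$ so that their payoffs are bounded by $M$, and fix $\beta\in B\setminus\{\alpha\}$. Assume that (1) holds with $k=R$ in both games.

In each game the states form a finite Markov chain, whose long-run frequencies are the invariant distribution of a recurrent class. So $U$ has a Nash $\varepsilon$-equilibrium $x$ such that $s\mapsto x[s]$ is the invariant distribution of a recurrent class $C=(\operatorname{supp}x)^R$. Define $x'$ and $C'$ similarly for $U'$. As $\varepsilon\to0$, the sets of $\varepsilon$-equilibria shrink to $\bar x$ and $\bar x'$. For small $\varepsilon$, therefore, $x^{-1}$ and $x'^{-1}$ have full support, and the supports $X,X'$ of $x^1,x'^1$ contain $\alpha$ and $\beta$. By uncoupledness, player 1 uses the same strategy $f^1$ in both games.

At a state in $C\cap C'$, player 1 must play in $X\cap X'$. Hence $C\cap C'$ is nonempty and closed for both chains. It follows that $C=C'$ and $X=X'$.

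Write a state as $(b,w)$, where $b$ is its oldest profile. By invariance, for every $w\in(\operatorname{supp}x)^{R-1}$ and $c\in X$,

$$\sum_{b\in A}x(b)\,f^1(b,w)(c)=x^1(c).$$

For $b^1,c\in X$, let $Q(b^1,c)$ be the unweighted average, over these $w$, of

$$\sum_{b^{-1}}x^{-1}(b^{-1})\,f^1\big((b^1,b^{-1}),w\big)(c).$$

Then $Q$ is a stochastic matrix on $X$, and $x^1Q=x^1$. It is irreducible. Indeed, take a path in $C$ from a state where player 1 has played only $b^1$ to one where he has played only $c$, and read off his actions $R$ periods apart.

Define $Q'$ in the same way from $x'$. Corresponding entries of $Q$ and $Q'$ differ by a factor of at most $\rho$, where $\rho$ is the largest ratio, in either direction, between corresponding entries of $x^{-1}$ and $x'^{-1}$. By the Markov chain tree theorem (see Anantharam and Tsoucas (1989)), $x^1(c)$ is proportional to a sum, over the spanning trees directed to $c$, of products of $|X|-1$ entries of $Q$. The same holds for $x'^1$ and $Q'$. Hence

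$$\frac{x'^1(\alpha)}{x'^1(\beta)}\le\rho^{2m_1}\,\frac{x^1(\alpha)}{x^1(\beta)}.$$

As $\varepsilon\to0$, the left-hand side tends to 2 and the right-hand side to 1, uniformly in $R$. This is a contradiction for small $\varepsilon$. $\square$

Our main result is that one period less can be achieved.

**Theorem 2.** *For every $M$ and $\varepsilon>0$ there is $R_0$ such that, for every $R\ge R_0$, some uncoupled, $R$-recall, stationary strategy mapping imitates a Nash $\varepsilon$-equilibrium for $R-1$ periods in every game with payoffs bounded by $M$. The equilibrium $x$ is completely mixed and depends only on the game.*

Conditioning on any $R-2$ periods, however unlikely, thus reveals no departure from equilibrium. For every $w\in A^{R-2}$ and $a\in A$,

$$\lim_{t\to\infty}\Pr\big[a(t)=a\ \big|\ (a(t-R+2),\dots,a(t-1))=w\big]=x(a).$$

Theorem 2 follows from a statement that does not mention payoffs.

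**Proposition 3.** *Let $\Theta=\prod_i\Theta^i$ be a finite set of type profiles, and for each $\theta\in\Theta$ let $x_\theta$ be a distribution on $A$ with full support. For every large enough $k$ there are stationary $(k+1)$-recall strategies, with player $i$'s depending only on his type $\theta^i$, such that the following holds for every $\theta$. The Markov chain on $A^{k+1}$ has a single recurrent class, this class is aperiodic, and under its invariant distribution any $k$ consecutive periods have the law $x_\theta[\cdot]$.*

**Proof of Theorem 2.** Let a player's type be his payoff function, rounded to a finite grid with error at most $\varepsilon/4$. Let $x_\theta$ be a completely mixed Nash $\varepsilon/2$-equilibrium of the rounded game $\theta$, obtained by slightly perturbing an exact one. It is a Nash $\varepsilon$-equilibrium of every game that rounds to $\theta$. Apply Proposition 3 with $k=R-1$. The limit theorems for finite Markov chains give (1) and (2). $\square$

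The proof of Proposition 3 is in the Appendix. It uses three moves, which we shall also need in Section 4. Fix $k=R-1\ge1$, and let $b=a(t-k)$.

- Player $i$ *repeats* in period $t$ if he plays $b^i$.
- He *switches* if he plays an action drawn uniformly from $A^i\setminus\{b^i\}$.
- The players *stir* if they play $\gamma(b)$ or $\gamma^2(b)$, with probability $1/2$ each.

Here $\gamma$ is a fixed cyclic permutation of $A$ that always changes exactly one coordinate.[^1] Since $\gamma(b)$ and $\gamma^2(b)$ differ in one coordinate, stirring requires only one player to toss a coin. Since $m\ge4$, it never produces $b$.

[^1]: List $A^{-1}$ so that consecutive entries differ in one coordinate (a reflected Gray code). Move along this list, running at each entry through all but one of player 1's actions, in alternating directions. Then return along the list with the remaining action.

The idea of the construction is as follows. While everyone repeats, the last $k$ profiles are merely rotated. We call such periods idle, and the other periods active. One extra period of recall is just enough to see who repeated last time. Active periods are arranged to contribute the *same* weight to every word of length $k$, in every game. Idle periods then top up each word to its required weight. The right amount of idling depends on everybody's type, and so it has to be computed jointly. The only working memory for this computation is the set of players who have just switched. The clock that says which step comes next is read off the last $k$ profiles themselves.

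## 4 Nonstationary Strategies

When the players know the date, the clock comes for free, and the precision can be raised as time goes on.

**Theorem 4.** *For every $R\ge2$ there is an uncoupled $R$-recall strategy mapping that imitates an exact Nash equilibrium for $R-1$ periods in every game.*

**Proof.** Put $k=R-1$. Each player first rescales his payoffs to lie in $[0,1]$, which does not change the equilibria. His *$n$-type* is the vector $(\lfloor2^nu^i(a)\rfloor)_{a\in A}$.

We first select an equilibrium. A profile $\theta$ of $n$-types determines a closed cube of games, of side $2^{-n}$. Let $E_{n,\theta}$ be the compact set of all Nash equilibria of games in this cube. Fix a continuous map $\varphi$ from the Cantor set onto $\prod_i\Delta(A^i)$, and put

$$x_{n,\theta}:=\varphi\big(\min\varphi^{-1}(E_{n,\theta})\big).$$

Write $E_n$ and $x_n$ for these objects when $\theta$ is the true profile of $n$-types. The sets $E_n$ decrease to the set of equilibria of $U$, so the minima increase. Hence $x_n$ converges to a Nash equilibrium $x$ of $U$.

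Time is divided into *stages* $n=1,2,\dots$, and stage $n$ is divided into *rounds* of equal length. In the first period of a round everyone repeats, except that player 1 switches with probability $1/n$. In each later period of the round, if everyone repeated in the previous period, then everyone repeats again. Otherwise the players follow a fixed timetable of *trials*, in which each profile $\tau$ of $n$-types appears $h$ times. The trial for $\tau$ consists of $\ell$ periods of stirring, followed by two more periods:

1. Player 1 switches. Each $i\ne1$ repeats if his $n$-type is $\tau^i$, and switches otherwise.
2. If some $i\ne1$ has just switched, then everyone switches. If not, then every $i\neq1$ repeats. In the latter case player 1 repeats with probability $x_{n,\tau}[v]$ if his $n$-type is $\tau^1$, where $v$ denotes the last $k$ profiles, and otherwise he switches.

These strategies are uncoupled and have recall $k+1$.

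Suppose that player 1 starts the timetable. It can be interrupted only at step 2 of a trial for the true profile. Stirring moves each of the $k$ residue classes of periods by an irreducible aperiodic random walk on a cycle, and step 1 preserves the uniform distribution on $A^k$. So as $\ell\to\infty$, a trial for the true profile stops at the word $v$ with probability $(1+o(1))\,m^{-k}x_n[v]$, uniformly in the history that precedes it. After the stop the word is only rotated, and $x_n[\cdot]$ is invariant under rotation. We can therefore choose $\ell$, and then $h$, so that whenever the timetable is started, the law of the last $k$ profiles of the round is within $1/n$ of $x_n[\cdot]$. (All distances are in total variation.)

Let $d_r$ be the distance from $x[\cdot]$ of the law of the last $k$ profiles before round $r$. If this round belongs to stage $n$, then

$$d_{r+1}\le\Big(1-\frac1n\Big)d_r+\frac1n\Big(\frac1n+\big\|x_n[\cdot]-x[\cdot]\big\|\Big),$$

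and throughout the round the distance is at most $d_r+1/n$. Every stage contains at least one round, and $\sum1/n=\infty$. Hence $d_r\to0$, which proves (2).

It remains to choose the lengths of the stages. Imagine that stage $n$ went on forever. The state and the position within the round would form a finite Markov chain. By the same recursion with $x_n$ in place of $x$, each invariant distribution of this chain gives the last $k$ profiles a law within $2/n$ of $x_n[\cdot]$. So there is $t_n$ with the following property. For every type profile and starting state, with probability at least $1-2^{-n}$, the frequencies over the first $t$ periods of the stage are within $3/n$ of $x_n[\cdot]$ for all $t\ge t_n$.

Let stage $n$ last at least $t_n+n\,t_{n+1}$ periods. By the Borel–Cantelli lemma, almost surely the bound holds in all but finitely many stages. The first $t_{n+1}$ periods of stage $n+1$ carry a weight of at most $1/n$ in $\Phi_t$. This proves (1). $\square$

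The date does not, however, buy the last period.

**Theorem 5.** *Suppose that all players have the same number of actions, and let $R\ge1$. Then no uncoupled $R$-recall strategy mapping, stationary or not, imitates an exact Nash equilibrium for $R$ periods in every game.*

**Proof.** Suppose that one does, and take $U,U'$ from the Lemma. Let $\nu(s)$ be the number of times that player 1 plays $\alpha$ in the state $s$. Then $\bar x'[s]=\kappa\,2^{\nu(s)}\bar x[s]>0$ for all $s$, where $\kappa$ is a constant.

In one period $\nu$ changes by at most 1. Fix $0\le j<R$. Let $p_t$ be the probability, in $U$, that $\nu$ moves from $j$ to $j+1$ at time $t$, and let $q_t$ be the probability that it moves from $j+1$ to $j$. Define $p'_t$ and $q'_t$ similarly in $U'$. Given the state, these moves depend only on $f^1_t$, which is the same in both games. By (2), therefore,

$$p'_t=(1+o(1))\,\kappa2^{j}p_t,\qquad q'_t=(1+o(1))\,\kappa2^{j+1}q_t.$$

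Upward and downward crossings alternate. So the partial sums of $p_t$ and $q_t$ differ by at most 1, and so do those of $p'_t$ and $q'_t$. If $\sum p_t$ diverged, the ratio of the partial sums of $p'_t$ and $q'_t$ would tend both to 1 and to $1/2$. Hence $\sum(p_t+q_t)<\infty$ for each $j$.

By the Borel–Cantelli lemma, $\nu$ is almost surely constant from some time on. But by (1) every state has positive frequency, a contradiction. $\square$

## 5 Discussion and Comments

(a) *Exactness*: Following HM's Theorem 5, we have asked for limits that are exactly products, for every word. The negative results rely on this. They do not preclude play that is close to equilibrium most of the time, as in Foster and Young (2003, 2006) and Foster and Hart (2018). Nor do they preclude almost sure convergence with unbounded memory (Germano and Lugosi (2007), for generic games), or with finite private memory (the published version of HM). We do not know whether the law of play given the last $R-1$ periods can always be kept at an $\varepsilon$-equilibrium that is allowed to vary with those periods.

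(b) *Predictability*: Our strategies look random to an observer who inspects $R-1$ periods at a time, but they leave much to be predicted by one who sees the whole state. Some such defect is unavoidable. Suppose that the $m_i$ are equal, that $\varepsilon$ is small, and that a stationary mapping imitates for $R-1$ periods the $\varepsilon$-equilibria $x$ and $x'$ of the two games of the Lemma. Let $\pi$ be the invariant distribution of a recurrent class in $U$ that yields $x$. Put

$$\delta:=\sum_s\pi(s)\,\|f(s)-x\|,\qquad \kappa:=x'^1(\alpha)-x^1(\alpha),\qquad \xi:=\min_ax(a).$$

Imitation in $U'$ implies that for every $w\in A^{R-2}$ there is a state ending in $w$ at which player 1 plays $\alpha$ with probability at least $x'^1(\alpha)$. These states have total probability at least $\xi^2$ under $x[\cdot]$. Since the first $R-1$ periods of a state have the law $x[\cdot]$, the distribution $\pi$ is within $\delta$ of $x[\cdot]$. Thus $\delta\ge\kappa(\xi^2-\delta)$, and so $\delta\ge\kappa\xi^2/2$. The average distance of behavior from $x$ is therefore bounded away from zero, uniformly in $R$.

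(c) *Selection*: The distributions in Proposition 3 are arbitrary, apart from having full support. The same construction thus imitates any prescribed selection of completely mixed approximate equilibria of the rounded games. It also imitates full-support approximate correlated equilibria, with no correlation device.

(d) *What is left open*: The bound on $R_0$ that our proof gives is exponential in $|\Theta|$, and hence in a power of $M/\varepsilon$. We have not determined the best $k$ for stationary strategies with shorter recall, and we make no claim about speed of convergence. Nor do we know whether Theorem 5 needs its assumption on the numbers of actions.

(e) *Related work*: The recall and memory needed to reach *pure* equilibria are studied by HM, by Babichenko (2010), and by Jaggard, Lutz, Schapira, and Wright (2014). Making bounded-recall play look independent to an observer is a theme of the literature on repeated games that goes back to Lehrer (1988); see also Bavly and Peretz (2019). The closest result there is that of Peretz (2013), who characterizes when two agents can make an observer with given recall see approximately independent draws from a given distribution, in nearly all periods. In that problem the agents know the distribution, and the obstacle is correlation. In ours no player knows it, the imitation must be exact, and it must be reached from every initial state.

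(f) *Sources of the ideas*: Storing information in periodic play, and comparing two games that share one payoff function, both come from HM. The first game in the Lemma extends that of Jordan (1993), and games with a unique completely mixed equilibrium are studied by Kreps (1981). De Bruijn graphs are a familiar tool for bounded recall; see, for instance, Renault, Scarsini, and Tomala (2007). In the Appendix, Claim 1 is in the spirit of the marker lemma of Krieger (1982), and Claim 2 is a randomized form of the standard evaluation of a disjunction by a branching program of bounded width (see Barrington (1989) for that model).

## Appendix: Proof of Proposition 3

Put

$$T:=3|\Theta|+1,\qquad \Delta:=(T+2)^2m^{2T+3},\qquad P:=2\Delta,$$

and let $k\ge4P^2$.

A *block* is a word $v\in A^k$, and a *context* is a word in $A^{k-1}$. Let $v^-$ and $v^+$ be the contexts obtained from $v$ by deleting its last and its first letter, respectively. We regard $v$ as an edge from $v^-$ to $v^+$ in the de Bruijn graph on contexts. An *orbit* is the set of all cyclic rotations of a block.

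A state has the form $(b,w,c)$, where $b,c\in A$ and $w$ is its context. It *leaves* the block $(b,w)$ and *enters* the block $(w,c)$. Thus a state that enters $v$ is followed by a state that leaves $v$. The state is *idle* if $b=c$, and *active* otherwise.

We first provide each orbit with a countdown of its own. Given a nonempty set $G_O\subset O$ of *marked* blocks in the orbit $O$, let $W_O$ be the set of contexts from which a path of length at most $T$ leads to $\{v^-,v^+:v\in G_O\}$. The *depth* of such a context is the length of the shortest such path.

**Claim 1.** *The sets $G_O$ can be chosen so that:*

*(i) the sets $W_O$ are pairwise disjoint;*

*(ii) if $v^+\in W_O$ has depth $d<T$ and $v\notin G_O$, then $v^-\in W_O$ has depth $d+1$;*

*(iii) distinct marked blocks remain distinct when their first and last letters are deleted.*

**Proof.** Repeating a block of $O$ indefinitely gives a two-sided sequence $z_O$, whose least period is $|O|$, a divisor of $k$. Call $O$ *short* if $|O|\le P$, and *long* otherwise. In a short orbit we mark every block. In a long orbit we shall mark just one.

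The *core* of a block $y$ is $y_{T+2}\dots y_{k-T-1}$. Call $y$ *bad* if its core has a period $p\le P$. We show that a long orbit contains at least $2\Delta$ blocks that are not bad. For each $p\le P$, the set of places $j$ at which the $j$-th and $(j+p)$-th letters of $z_O$ differ is nonempty, and it is invariant under shifts by $|O|$. A core with period $p$ requires an interval of $k-2T-2-p\ge k-3P$ places that misses this set. If $|O|\le k/2$, there is no such interval, so none of the more than $2\Delta$ blocks of $O$ is bad. If $|O|=k$, at most $3P$ rotations are excluded for each $p$. This leaves at least $k-3P^2\ge2\Delta$ blocks.

Let $V(y)$ be the set of contexts from which a path of length at most $T+1$ leads to $y^+$. It has at most $(T+2)m^{T+1}$ elements, and each context belongs to $V(y)$ for at most $(T+2)m^{T+2}$ blocks $y$. Join two blocks if their sets $V$ intersect. The resulting graph has degrees at most $\Delta$. Haxell (2001) proved that if the vertices of a graph with degrees at most $\Delta$ are partitioned into classes of size at least $2\Delta$, then some independent set contains a vertex from each class. We apply this to the blocks of the long orbits that are not bad. It allows us to mark one such block $y_O$ in each long orbit, so that the sets $V(y_O)$ are disjoint. Note that $W_O\subset V(y_O)$.

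We use two observations.

- If $O$ is short, the last $k-1-T$ letters of any context in $W_O$ form a segment of $z_O$.
- If a path of length $r\le T+1$ leads from a context to $y^+$, then that context contains the core of $y$, starting at position $T+1+r$. In particular, the core lies within its last $k-1-T$ letters.

To prove (i), note that two long orbits have disjoint sets $W_O$ by construction. So do a long and a short orbit, because $y_O$ is not bad. For two short orbits, a common context would give their sequences a common segment of length at least $P^2$. As both have periods at most $P$, the orbits would coincide.

To prove (ii), suppose first that $O$ is short. The last letter of a context in $W_O$ equals the letter $|O|$ places before it. So $v^+$ is the only successor of $v^-$ in $W_O$. If $v^-$ had depth 0, then $v$ would belong to $O=G_O$. Hence a shortest path from $v^-$ begins with $v$, and $v^-$ has depth $d+1$.

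Now let $O$ be long, and put $y=y_O$. Each context in $V(y)$ has only one path of length at most $T+1$ to $y^+$, since two different lengths would make $y$ bad. If this path has length $r$, the depth is $r-1$ when its last edge is $y$, and $r$ otherwise. The path from $v^+$ has length at most $T$, and the path from $v^-$ is obtained by prefixing $v$ to it. Since $v\neq y$, this raises the depth by one.

To prove (iii), let $(b,u,c)$ and $(b',u,c')$ be marked. The context $(b,u)$ precedes both $(u,c)$ and $(u,c')$, so by (i) the two blocks lie in the same orbit. A long orbit has only one marked block. In a short orbit, $u$ determines the block by periodicity. $\square$

Next we describe the computation that is carried out during a countdown. Let $I$ be the set of all players. An *instruction* turns a nonempty set $S\subset I$ into a random set. The players decide independently whether to join the new set, each with a probability that depends only on $S$ and on his own type. Let $p_0$ put probability $1/2$ on each of $\{1\}$ and $\{2\}$. Given a list of instructions and the true profile $\theta$, let $p_t$ be the law of the set after $t$ instructions, starting from $p_0$.

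**Claim 2.** *For every function $g:\Theta\to(0,1)$ there is a list of $T$ instructions such that, for every $\theta$:*

*(i) $p_T(\{1\})=g(\theta)$;*

*(ii) for $1\le t\le T$, the support of $p_t$ consists of all the sets that meet $\{1,2\}$;*

*(iii) each instruction turns each nonempty set into $I$ with positive probability, and never into the empty set.*

**Proof.** Take parameters $q\in(0,1)^\Theta$. The list consists of the instruction Start, followed by $\mathrm A_\tau,\mathrm B_\tau,\mathrm C_\tau$ for each $\tau\in\Theta$ in turn. Each line of the table has a *leader*, who always joins.

| Instruction | Old set | New set | Leader |
|---|---|---|---|
| Start | $\{1\}$ | $I$ | 1 |
| | any other | $I$ | 2 |
| $\mathrm A_\tau$ | $\{1\}$ | $\{2\}$ | 2 |
| | any other | $\{1\}\cup\{i:\theta^i\ne\tau^i\}$ | 1 |
| $\mathrm B_\tau$ | $\{2\}$ | $\{1\}$ | 1 |
| | $\{1\}$ | $\{2\}$ with probability $q_\tau$ if $\theta^1=\tau^1$; otherwise $\{1,2\}$ | 2 |
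| | any other | $I$ | 2 |
| $\mathrm C_\tau$ | $\{1\}$ or $\{2\}$ | $\{1\}$ | 1 |
| | any other | $I$ | 2 |

The triple $\mathrm A_\tau,\mathrm B_\tau,\mathrm C_\tau$ takes $\{1\}$ to $\{1\}$. It takes $I$ to $\{1\}$ with probability $q_\tau$ if $\theta=\tau$, and in every other case it takes $I$ to $I$. Thus $p_T(\{1\})=q_\theta$.

Now let every player other than the leader reverse his decision, independently, with probability $\eta$. The vector $F(q,\eta):=(p_T(\{1\}))_{\theta\in\Theta}$ is a polynomial in $(q,\eta)$, and $F(q,0)=q$. By the implicit function theorem, $F(q,\eta)=g$ for some small $\eta>0$ and some $q\in(0,1)^\Theta$. This gives (i).

With this noise, each line of the table produces with positive probability every set that contains its leader, and no other set. This gives (iii). It also gives (ii), by induction, because at each step both leaders occur with positive probability. $\square$

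We can now define the strategies. Choose $Z$ so large that

$$H_\theta(O):=Z\,x_\theta[v]-1\qquad(v\in O)$$

is positive for all $\theta$ and $O$. This does not depend on the choice of $v\in O$. Choose $\lambda\in(0,1)$ so that $\lambda H_\theta(O)<1$ for all $\theta$ and $O$. For each orbit $O$, take the list of Claim 2 for the function $g(\theta)=\lambda H_\theta(O)$, and denote its laws by $p_t^O$. Designate one marked block of $O$ as its *gate*. All these choices are made before the types are known.

A context is *programmed* if it lies in some $W_O$ and has depth less than $T$. Otherwise it is *plain*. Every active state $(b,w,c)$ has a *label*. If $w$ is programmed, the label is $\{i:b^i\ne c^i\}$. If $w$ is plain, the label is $\{1\}$ when $c=\gamma(b)$, and $\{2\}$ otherwise.

At a state that enters the block $v$, the players act as follows.

- **(R1)** *The state is idle.* Everyone repeats, except that if $v$ is a gate then player 1 switches with probability $\lambda$.
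- **(R2)** *The state is active and $v^+$ is plain.* The players stir.
- **(R3)** *The state is active, $v$ is unmarked, and $v^+\in W_O$ has depth $d<T$.* The players apply instruction number $T-d$ of $O$ to the label. Those who join switch, and the others repeat.
- **(R4)** *The state is active and $v$ is marked.* The players in the label switch and the others repeat, except that if $v$ is a gate and the label is $\{1\}$ then everyone repeats.

Exactly one rule applies at each state. In each rule the players randomize independently, and each uses only the state and his own type.

Fix the true profile $\theta$, and write $H=H_\theta$. To each context $w$ we attach a matrix $Q_w$ on $A$. If $w$ is plain, let $Q_w(b,c)=1/2$ for $c\in\{\gamma(b),\gamma^2(b)\}$, and $Q_w(b,c)=0$ otherwise. If $w\in W_O$ has depth $d<T$, let $Q_w(b,c)$ be the probability that $b$ becomes $c$ when a set is drawn from $p^O_{T-d}$ and its members switch. In both cases $Q_w$ is doubly stochastic and has zero diagonal. Define a measure on states by

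$$\mu(b,w,c):=\begin{cases}Q_w(b,c)&\text{if }b\ne c,\\ H(O)&\text{if }b=c,\text{ where }(b,w)\in O.\end{cases}$$

**Claim 3.** *The measure $\mu/Z$ is an invariant distribution, under which $k$ consecutive periods have the law $x_\theta[\cdot]$.*

**Proof.** The states that leave a block $v\in O$ have total mass $1+H(O)=Zx_\theta[v]$. It therefore suffices to prove invariance, which we check block by block.

The idle state that enters $v\in O$ has mass $H(O)$, and so does the idle state that leaves $v$. The active states that enter $v$ have total mass 1. Their labels have the law $p_0$ if $v^-$ is plain, and the law $p^{O'}_{T-d}$ if $v^-\in W_{O'}$ has depth $d<T$. The latter holds because, for each fixed set of players, the matrix describing a switch by its members is doubly stochastic. We must show that the rules send this incoming mass to the masses that $\mu$ assigns to the states leaving $v$.

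Suppose that $v$ is not a gate. Then (R1) carries the idle mass forward, and the active mass stays active. There are three cases.

- Under (R2), the active mass is distributed as $Q_{v^+}(v_1,\cdot)$, as required.
- Under (R3), let $v^+\in W_{O'}$ have depth $d$. By Claim 1(i) and (ii), the incoming labels have the law $p^{O'}_{T-d-1}$, including when $d=T-1$. So the set of players who switch has the law $p^{O'}_{T-d}$, as required.
- Under (R4), both $v^-$ and $v^+$ have depth 0, and the law $p_T^O$ is passed on unchanged.

Suppose that $v$ is the gate of $O$. The only difference from the last case is an exchange of two masses. The mass $p_T^O(\{1\})$ with label $\{1\}$ becomes idle. The idle mass $\lambda H(O)$ becomes active, through a switch by player 1 alone. These two masses are equal by Claim 2(i). $\square$

**Claim 4.** *The chain has a single recurrent class, and this class is aperiodic.*

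**Proof.** Let $\Sigma$ be the support of $\mu$. By Claim 3 it is a union of recurrent classes. It contains all the idle states.

Note first that an active state $(b,w,c)$ cannot both leave and enter marked blocks. If it did, Claim 1(i) would put $(b,w)$ and $(w,c)$ in the same orbit. They would then contain each letter equally often, forcing $b=c$.

*Every state leads to $\Sigma$.* Let $v$ be unmarked. All the active states that enter $v$ have a common possible successor in $\Sigma$. This is clear under (R2). Under (R3) it follows from Claim 2(ii) and (iii), since with positive probability everyone switches. An active state that enters a marked block is followed either by an idle state or, by the remark above, by an active state that enters an unmarked block. Hence all the states outside $\Sigma$ are transient.

*Each unmarked block belongs to one class.* Let $v$ be unmarked. By invariance and (R1), every active state of $\Sigma$ that leaves $v$ can follow some active state of $\Sigma$ that enters $v$. The latter states have a common successor. So all the active states of $\Sigma$ that enter or leave $v$ lie in one recurrent class, which we denote by $K(v)$.

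*Each context belongs to one class.* Fix $w$, and form the bipartite graph that joins $(b,w)$ on the left to $(w,c)$ on the right whenever $Q_w(b,c)>0$. We show that it is connected after the marked blocks are removed.

If $w$ is plain, the graph is a single cycle and contains no marked block. If $w$ is programmed, then by Claim 2(ii) the two blocks are joined exactly when $(b^1,b^2)\ne(c^1,c^2)$. These pairs take at least four values, and by Claim 1(iii) at most one block is removed from each side. So at least three values remain on each side. Any two left vertices therefore have a common neighbor, and every right vertex has a neighbor.

It follows that the unmarked blocks in this graph share one class, which we denote by $K(w)$. It contains every active state of $\Sigma$ with context $w$, because each such state enters or leaves an unmarked block.

*All these classes coincide.* If $v$ is unmarked, then $K(v^-)=K(v)=K(v^+)$. If $v=(b,u,c)$ is marked, choose $b'\ne b$ and $c'\ne c$. By Claim 1(iii), the blocks $(b,u,c')$, $(b',u,c')$, and $(b',u,c)$ are unmarked. Hence

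$$K(b,u)=K(u,c')=K(b',u)=K(u,c),$$

and again $K(v^-)=K(v^+)$. Since the de Bruijn graph is connected, all the active states of $\Sigma$ lie in one class. An idle state rotates until it enters the gate of its orbit, and can then move to an active state. So $\Sigma$ is a single class.

Finally, a constant state $(a,\dots,a)$ is followed by itself with probability $1-\lambda>0$. The class is therefore aperiodic. $\square$

Claims 3 and 4 together prove Proposition 3. $\square$
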